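# Can a Copula for Mixed Insurance Claims Survive a Doubling of Exposure?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Copula regression models for multivariate insurance claims join zero-inflated margins by one copula shared by all policyholders. Claims are also commonly taken to be additive in exposure, so that two independent, identical policies together behave like one policy of twice the exposure. We ask when these conventions are compatible, that is, when a bivariate mixed claim vector and the sum of two independent copies of it have a common copula. Severities are assumed throughout to have positive continuous densities. If one margin is Tweedie, or two-part with gamma severity, we prove that this happens only when the two claims are independent or proportional. No condition is placed on the copula. We then consider long-tailed severities whose hazard rates $h_1,h_2$ satisfy a von Mises-type condition, which covers GB2, lognormal, and Weibull laws of shape below one. In this class other solutions exist if and only if $\int_1^\infty(h_1^3+h_2^3)<\infty$, and they then realize every upper tail dependence function. For Weibull severities the boundary lies at shape $2/3$.

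**KEYWORDS:** Copula regression; Exposure; Maximal correlation; Tail dependence; Tweedie model; Zero-inflation

## 1. Introduction

A policyholder's claim on one coverage is zero with positive probability and is otherwise continuously distributed. To describe several coverages jointly, analysts fit a Tweedie or two-part regression to each and connect the margins by a copula (Shi 2016). Yang (2020) introduced a nonparametric estimator of this copula, the partial empirical copula. The construction assumes that the copula is the same for all covariate values. This allows policyholders to be pooled, and it enlarges the region on which the copula is identified.

Exposure is a covariate whose effect is usually fixed in advance. If the two halves of a year produce independent, identically distributed claim vectors $Y$ and $Y'$, then the annual claim vector is $Y+Y'$. Tweedie margins are popular partly because they respect this relation (Jørgensen 1997). If the copula ignores exposure, then $Y$ and $Y+Y'$ must also share a copula. Which claim vectors have this property?

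The closest earlier results concern other operations or limiting regimes. Brigo and Chourdakis (2012) asked the corresponding question for arrival times, where pooling periods multiplies survival probabilities. Their solutions are the extreme value copulas. For sums, Gaussian and other stable vectors keep their copula, but their margins are not mixed. The copula of a general Lévy process can depend on time, which is one motivation for Lévy copulas (Cont and Tankov 2004; Kallsen and Tankov 2006). Palmes (2014) studied the Gaussian limit of the copula of a compound Poisson process as exposure tends to infinity. Examples and limit theorems of this kind do not determine which copulas can serve two given exposures, and we know of no previous classification for that problem.

This article shows that the answer depends on the severity tails. One Tweedie margin rules out every form of dependence except proportionality, and a single doubling is enough to do so. With two GB2 severities, in contrast, any upper tail dependence function can be realized by a copula that is exactly preserved. Within a regular class of long-tailed severities, we locate the boundary between these behaviors: the cubes of both hazard rates must be integrable at infinity.

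The proofs borrow several ideas. We recast the problem as a bivariate recursive distributional equation, in the sense of Aldous and Bandyopadhyay (2005). We study it through the Hoeffding (1948) decomposition and maximal correlation, as in Witsenhausen (1975) and Dembo, Kagan, and Shepp (2001); see Chang and Chen (2024) for Lévy processes. The principle that a recursion with vanishing first-order component destroys imperfect correlation comes from work on black noise and noise sensitivity (Tsirelson and Vershik 1998; Benjamini, Kalai, and Schramm 1999). What we add is the use of the mass at zero to decide when that component vanishes and to exclude maximal correlation one, together with the construction of solutions when it does not vanish.

Section 2 states the results. Section 3 applies them to standard severity models, Section 4 draws the consequences for copula estimation, and Section 5 concludes. The theorems are proved in the appendix.

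## 2. Methodology

### 2.1. Marginal Models

We call a distribution function $F$ on $[0,\infty)$ *mixed* if
$$F(y)=p+(1-p)G(y),\qquad 0<p<1,$$
where the severity distribution $G$ has a positive continuous density $g$ on $(0,\infty)$. Write $\bar F=1-F$, and let $h=g/(1-G)$ be the hazard rate. The margin at doubled exposure is $F^*=F*F$, which is mixed with mass $p^2$ at zero. Subscripts $j=1,2$ refer to the two coverages.

Two classes of margins will be used.

**Assumption 2.1 (Compound gamma).** $F$ is the law of $\Gamma_1+\dots+\Gamma_N$, where the $\Gamma_i$ are iid gamma variables and $N$ is an independent, nondegenerate Poisson or Bernoulli variable.

The Poisson case is the Tweedie model. The Bernoulli case is the two-part model with gamma severity.

**Assumption 2.2 (Regular long tail).** The hazard rate is continuously differentiable for large $y$, and for some $0\le\tau<1$,
$$\lim_{y\to\infty}\frac{yh'(y)}{h(y)}=\tau-1,\qquad \liminf_{y\to\infty}yh(y)>0 .$$

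### 2.2. Invariant Copulas

Let $F_1,F_2$ be mixed and let $C$ be a copula. Let $Y=(Y_1,Y_2)$ and $Y'$ be independent, each with distribution function $C(F_1(y_1),F_2(y_2))$. We call $C$ *invariant* for $(F_1,F_2)$ if
$$\Pr(Y_1+Y_1'\le y_1,\ Y_2+Y_2'\le y_2)=C\big(F_1^*(y_1),F_2^*(y_2)\big)\quad\text{for all }y_1,y_2. \tag{1}$$
Independent claims admit an invariant copula. So do proportional claims, meaning that $Y_1=cY_2$ almost surely for a constant $c>0$. We call these two cases *trivial*.

It is convenient to remove the copula from (1). For a mixed $F$, define
$$\phi=F^{-1}\circ F^*,$$
and let $s_0>0$ solve $F^*(s_0)=p$. The function $\phi$ is continuous, vanishes on $[0,s_0]$, and increases strictly on $[s_0,\infty)$. Since $F^*\le F^2<F$, we have $\phi(s)<s$ for $s>0$. For a joint law $P$ with margins $F_1,F_2$, let $\Psi P$ be the law of
$$\big(\phi_1(Y_1+Y_1'),\ \phi_2(Y_2+Y_2')\big),\qquad Y,Y'\ \text{iid with law }P .$$

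**Lemma 2.1.** The law $\Psi P$ has margins $F_1,F_2$. The law $P$ admits an invariant copula if and only if $\Psi P=P$.

*Proof.* For $0<u<1$ we have $\phi\{(F^*)^{-1}(u)\}=F^{-1}\{\max(u,p^2)\}=F^{-1}(u)$. Hence, for any copula $C$ of $Y+Y'$, the distribution function of $\Psi P$ is $C(F_1,F_2)$. Thus $C$ is also a copula of $Y$ exactly when $\Psi P=P$. ∎

### 2.3. Parametric Copulas

Several familiar families fail whatever the severity tails are.

**Theorem 2.1.** Let $F_1,F_2$ be mixed. If $C$ is invariant and has a square-integrable density on $[p_1,1]\times[p_2,1]$, then $Y_1$ and $Y_2$ are independent.

This excludes Gaussian copulas with correlation other than $0$ and $\pm1$, Frank copulas with nonzero parameter, and Clayton copulas with positive parameter. It does not cover copulas with upper tail dependence, such as the $t$, Gumbel, and Joe copulas.

### 2.4. Nonparametric Copulas

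We now allow all copulas, including singular ones.

**Theorem 2.2.** Let $F_1,F_2$ be mixed. Suppose that either

(a) $F_1$ satisfies Assumption 2.1, or

(b) $F_1$ satisfies Assumption 2.2 and $\int_1^\infty h_1^3=\infty$.

If $C$ is invariant, then $Y_1$ and $Y_2$ are independent or proportional.

For the opposite case, put $\bar C(u,v)=\Pr(U_1>1-u,\,U_2>1-v)$ for $(U_1,U_2)\sim C$. The copula has *upper tail dependence function* $\Lambda$ (Joe 2014) if
$$\Lambda(x,y)=\lim_{t\downarrow0}\bar C(tx,ty)/t\qquad\text{for all }x,y>0 .$$

**Theorem 2.3.** Let $F_1,F_2$ be mixed and satisfy Assumption 2.2, with $\int_1^\infty(h_1^3+h_2^3)<\infty$. Let $C_0$ be any copula that has an upper tail dependence function. Then some copula invariant for $(F_1,F_2)$ has the same upper tail dependence function as $C_0$.

The trivial cases have $\Lambda(1,1)\in\{0,1\}$, whereas $C_0(u,v)=\{uv+\min(u,v)\}/2$ has $\Lambda(1,1)=1/2$. The two theorems therefore give an exact criterion.

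**Corollary 2.1.** If both mixed margins satisfy Assumption 2.2, a nontrivial claim vector with these margins and an invariant copula exists if and only if
$$\int_1^\infty\{h_1(y)^3+h_2(y)^3\}\,dy<\infty .$$

The cube has a heuristic explanation. Follow one very large claim $y$ through repeated applications of $\Psi$. Each application roughly doubles its tail probability, so about $h(y)\,dy/\log2$ steps are spent in an interval of length $dy$. Each step also adds an ordinary claim, which perturbs the log tail probability by a random amount of order $h(y)$. The accumulated variance is thus of order $\int h^3$. Dependence placed far in the tail reaches the body of the distribution when this variance is finite.

## 3. Examples

*Tweedie margins.* By Theorem 2.2(a), a model with a Tweedie margin and nontrivial dependence cannot be additive in exposure while using one copula at exposures $e$ and $2e$. Additive models with Tweedie margins do exist, for example the common shock models of Furman and Landsman (2010). In the nontrivial compound Poisson cases, their copula must change at every doubling. With more than two coverages, the theorem applies to each pair.

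*GB2 and lognormal severities.* For a GB2 severity with scale $\sigma$ and shapes $\kappa_1,\kappa_2$, parameterized as in Yang (2020), we have $yg'/g\to-1-\kappa_2/\sigma$ and $yh\to\kappa_2/\sigma$. Since $h'/h=g'/g+h$, Assumption 2.2 holds with $\tau=0$. It also holds with $\tau=0$ for lognormal severities, whose hazard rate has order $(\log y)/y$. In both cases $h^3$ is integrable at infinity.

*Weibull severities.* With shape $\tau<1$, the hazard rate is proportional to $y^{\tau-1}$. For two such severities, nontrivial solutions exist if and only if both shapes are below $2/3$. In particular, subexponential tails alone do not guarantee a nontrivial solution.

## 4. Implications for Data Analysis

Consider a portfolio in which a fraction $w\in(0,1)$ of the policies has claim law $P$ and the rest has twice the exposure, with law $P*P$. Let $C^{(1)}$ and $C^{(2)}$ be copulas of the two classes. Both are uniquely determined on $[p_1,1]\times[p_2,1]$. On this rectangle, the partial empirical copula with known margins uses every observation, and it converges to $wC^{(1)}+(1-w)C^{(2)}$.

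If $C^{(1)}$ and $C^{(2)}$ agreed on the rectangle, then $C^{(2)}$ would be invariant. Under the conditions of Theorem 2.2, nontrivial dependence therefore forces them to differ there. The pooled estimator then converges to the copula of neither class, inside the region where both are identified.

For the Wisconsin property fund, Yang (2020) fitted two GB2 severities and preferred a $t$ copula. Theorem 2.3 applies to the fitted margins of any one policyholder. It gives a copula with the upper tail dependence function of that $t$ copula which is exactly preserved when the policyholder's exposure doubles. We do not claim that the $t$ copula itself is invariant.

## 5. Conclusions

For Tweedie margins, an exposure-free copula is incompatible with additive claims except in the trivial cases. For severities in the regular long-tailed class, compatibility across one doubling is decided by the integrability of $h^3$.

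The results have limits. The copula in Theorem 2.3 comes from a fixed point theorem and may depend on the margins. We have not shown that it is unique or that it serves a third exposure. The doubled margin is the exact convolution $F*F$, which generally leaves the two-part GB2 family. Finally, Theorems 2.1 and 2.2 concern exact invariance and do not measure the error of treating the copula as constant.

## Appendix: Proofs

When one margin is considered, we drop its subscript, let $Z,Z'$ be iid with law $F$, and put $S=Z+Z'$. Let $H$ be the space of mean-zero functions in $L^2(F)$. The notation $\lesssim$ hides constants that may depend on the distributions and on fixed parameters, but not on the function $f$ or the iteration index $k$.

### A.1. The Hoeffding Decomposition

Since $\phi(S)$ has law $F$, the map $Vf(y,y')=f(\phi(y+y'))$ is an isometry of $L^2(F)$ into $L^2(F\otimes F)$. The map $Kf(y)=E\,Vf(y,Z')$ is a mean-preserving contraction of $L^2(F)$. For $f\in H$ we have the orthogonal decomposition
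$$Vf(y,y')=Kf(y)+Kf(y')+Qf(y,y'),\qquad Qf\in H\otimes H .$$
Put $A=\sqrt2K$ on $H$. Then $\|f\|^2=\|Af\|^2+\|Qf\|^2$, so $\|A^kf\|$ is nonincreasing and
$$\sum_{k\ge0}\|QA^kf\|^2=\|f\|^2-\lim_k\|A^kf\|^2. \tag{A.1}$$

For $Y\sim P$ and $f_j\in H_j$, write
$$B_P(f_1,f_2)=E f_1(Y_1)f_2(Y_2)=\langle f_1,Rf_2\rangle .$$
Here $R:H_2\to H_1$ is conditional expectation, and $\rho=\|R\|\le1$ is the maximal correlation. Decomposing both $V_jf_j$ and using the independence of $Y$ and $Y'$ gives
$$B_{\Psi P}(f_1,f_2)=B_P(A_1f_1,A_2f_2)+\langle Q_1f_1,(R\otimes R)Q_2f_2\rangle. \tag{A.2}$$
The last term is at most $\rho^2\|Q_1f_1\|\|Q_2f_2\|$ in absolute value.

**Lemma A.1.** Suppose that $\Psi P=P$, that $\rho<1$, and that $B_P(A_1^kf_1,A_2^kf_2)\to0$ for all $f_j\in H_j$. Then $Y_1$ and $Y_2$ are independent.

*Proof.* Iterating (A.2) and applying the Cauchy–Schwarz inequality and (A.1), we obtain
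$$|B_P(f_1,f_2)|\le\rho^2\sum_k\|Q_1A_1^kf_1\|\|Q_2A_2^kf_2\|\le\rho^2\|f_1\|\|f_2\| .$$
Thus $\rho\le\rho^2$, and $\rho=0$. ∎

### A.2. Inequalities on Bounded Intervals

For $f\in L^2(F)$, let $\psi=\psi_f=f\circ\phi-f(0)$. This function vanishes on $[0,s_0]$. Define
$$L_M(f)=E[\{f(Z)-f(0)\}^2;Z\le M],\qquad \mathcal E(f)=E[\{\psi(Z+Z')-\psi(Z)\}^2;Z'\le s_0].$$

**Lemma A.2.** Fix $M,\delta>0$.

(a) Uniformly over $a\ge0$ and $a+\delta\le b\le s_0-\delta$,
$$L_M(f)\lesssim\int_0^\infty\{\psi(b+y)-\psi(a+y)\}^2g(y)\,dy .$$

(b) For $f\in H$, we have $L_M(f)\lesssim\mathcal E(f)\lesssim E\,L_{s_0}\{Qf(Z,\cdot)\}\lesssim\|Qf\|^2$.

*Proof.* (a) Let $\phi(M')=M$. The density of $S$ is bounded on $[s_0,M']$, so $L_M(f)\lesssim\int_{s_0}^{M'}\psi^2$. With $z=b-a$, for $s_0<x\le M'$,
$$\psi(x)=\sum_{i\ge0:\ x-iz>s_0}\{\psi(x-iz)-\psi(x-iz-z)\}.$$
There are at most $1+M'/\delta$ terms. Each equals $\psi(b+y)-\psi(a+y)$ with $y=x-iz-b\in[\delta,M']$, where $g$ is bounded below. Square and integrate over $x$.

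(b) For the first inequality, take $a=0$ in (a) and average over $b\in[s_0/4,s_0/2]$. Next put $W(y,y')=Qf(y,y')-Qf(y,0)$. For $y'\le s_0$ we have $\psi(y')=0$, and hence
$$\psi(y+y')-\psi(y)=W(y,y')-W(0,y').$$
Fixing an argument at zero increases a mean square by at most the factor $1/p$. This gives the other two inequalities. ∎

From here through Section A.5, assume that $\Psi P=P$ and take $F=F_1$. On $L^2(F)$ define
$$Tf=E[E\{f(Y_1)\mid Y_2\}\mid Y_1],\qquad \mathcal D(f)=\langle f,(I-T)f\rangle=E\operatorname{var}\{f(Y_1)\mid Y_2\}.$$
We have $0\le T\le I$ and $T1=1$, and $T$ restricts to $RR^*$ on $H$. Thus $\rho<1$ is equivalent to $\|f\|^2\lesssim\mathcal D(f)$ on $H$.

Since $\Psi P=P$, the number $\mathcal D(f)$ is the mean conditional variance of $Vf(Y_1,Y_1')$ given $\phi_2(Y_2+Y_2')$. Conditioning on $(Y_2,Y_2')$ instead can only reduce it, so
$$\mathcal D(f)\ge\langle Vf,(I-T\otimes T)Vf\rangle. \tag{A.3}$$
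Also, $T\otimes T\le I\otimes T$ gives, for any $W\in L^2(F\otimes F)$,
$$\langle W,(I-T\otimes T)W\rangle\ge E\,\mathcal D\{W(Z,\cdot)\}. \tag{A.4}$$

**Lemma A.3.** Either the claims are proportional, or $L_M(f)\lesssim\mathcal D(f)$ for each fixed $M$.

*Proof.* Suppose first that $Y_1=\chi(Y_2)$ almost surely for a measurable $\chi\ge0$. Then $\chi(0)=0$, because zero is the only atom of $F_1$. The equation $\Psi P=P$ gives
$$\phi_1\{\chi(y)+\chi(y')\}=\chi\{\phi_2(y+y')\}\qquad(F_2\otimes F_2)\text{-almost everywhere.}$$
Compare this with the same identity at $(y+y',0)$. For Lebesgue almost all $y,y'>0$,
$$\phi_1\{\chi(y)+\chi(y')\}=\phi_1\{\chi(y+y')\}.$$
The set $O=\{y>0:\chi(y)>s_0\}$ has positive Lebesgue measure. For almost all $(y,y')\in O\times(0,\infty)$, strict monotonicity of $\phi_1$ above $s_0$ yields $\chi(y+y')=\chi(y)+\chi(y')$, and in particular $y+y'\in O$.

Apply this to the pairs $(y,y'+y'')$, $(y,y')$, and $(y+y',y'')$. It follows that $\chi(y'+y'')=\chi(y')+\chi(y'')$ for almost all $y',y''>0$. Then $e^{-\chi(y)}\int_0^1e^{-\chi}=\int_y^{y+1}e^{-\chi}$ almost everywhere. Hence $\chi$ has a continuous additive version, which is linear, and the claims are proportional.

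Now suppose that $Y_1$ is not a function of $Y_2$. Draw two conditionally independent copies of $Y_1$ given $Y_2$, and order them as $Y_-\le Y_+$. Then $\Pr(Y_-<Y_+)>0$.

For $y>0$, the iterates $\phi^k(y)$ decrease to the only fixed point, zero. The last positive iterate lies in $(0,s_0]$, and it equals $s_0$ for only countably many $y$. Also, $\phi^k$ is strictly increasing wherever it is positive. Consequently there are $m\ge0$ and $\delta>0$ such that $a=\phi^m(Y_-)$ and $b=\phi^m(Y_+)$ satisfy $a+\delta\le b\le s_0-\delta$ with positive probability.

By (A.3) and (A.4), for every $f$,
$$\mathcal D(f)\ge E\,\mathcal D\{f(\phi(Z+\cdot))\}\ge p\,\mathcal D(f\circ\phi).$$
Use the first inequality once, and then apply $\mathcal D(\cdot)\ge p\,\mathcal D(\cdot\circ\phi)$ a further $m$ times. With $Z$ independent of $(a,b)$, this gives
$$\mathcal D(f)\ge\tfrac12p^m\,E\{\psi(Z+b)-\psi(Z+a)\}^2 .$$
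Lemma A.2(a) completes the proof. ∎

### A.3. Proof of Theorem 2.1

The law $P$ has a density with respect to $F_1\otimes F_2$. It is square-integrable on $(0,\infty)^2$ by assumption, and it is at most $1/p_j$ on $\{y_j=0\}$. Hence $R$ is compact. This excludes proportional claims, for which $T=I$.

If $\rho=1$, compactness provides a nonzero $f\in H$ with $\mathcal D(f)=0$. Lemma A.3 would make $f$ constant, a contradiction. So $\rho<1$.

For $f\in H$, put $w_k=A^kf-(A^kf)(0)$. The atom at zero, Lemma A.2(b), and (A.1) give
$$\|w_k\|\le(1+p^{-1/2})\|A^kf\|,\qquad \|w_k1_{[0,M]}\|\to0\quad\text{for every }M. \tag{A.5}$$
These two facts hold for every mixed margin. They show that $w_k$, and therefore its centered version $A^kf$, converges weakly to zero. By compactness $\|R^*A^kf\|\to0$, and Lemma A.1 applies. ∎

### A.4. Proof of Theorem 2.2(a)

Assume that the claims are not proportional. By Lemma A.1, in both parts of the theorem it suffices to prove that, for $f\in H$,
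$$\text{(I)}\quad\|A^kf\|\to0,\qquad\qquad\text{(II)}\quad\|f\|^2\lesssim\mathcal D(f).$$

*Tail facts.* Rescale so that the gamma variables have scale one, and let $\gamma$ be their shape. We have $Ee^{tZ}<\infty$ for $t<1$, and $\bar F(y)\ge(1-p)\Pr(\Gamma_1>y)$. Thus $-\log\bar F(y)\sim y$. The same holds for $F^*$, so $\phi(s)/s\to1$.

Given the total claim count $N+N'=n\ge1$, the ratio $Z/S$ is independent of $S$. Given $S=s$, the probability of the count $n$ is proportional to $\Pr(N+N'=n)s^{n\gamma}/\Gamma(n\gamma)$. As $s\to\infty$, this count tends in probability to $2$ in the Bernoulli case and to infinity in the Poisson case. The conditional law of $Z/S$ therefore tends to $\mathrm{Beta}(\gamma,\gamma)$ or to the point mass at $1/2$, respectively. In both cases,
$$E(e^{-Z'/2}\mid S=s)\to0,\qquad \liminf_{s\to\infty}\Pr\{\max(Z,Z')\le2s/3\mid S=s\}>0. \tag{A.6}$$

*Proof of (I).* For $w\in L^2(F)$, the Cauchy–Schwarz inequality gives
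$$\|Kw\|^2\le E(e^{Z'/2})\;E\big[w(\phi(S))^2\,E(e^{-Z'/2}\mid S)\big].$$
By (A.6), there are $\varepsilon_M\to0$ such that $\|Kw\|\le\varepsilon_M\|w\|$ whenever $w$ vanishes on $[0,M]$. With $w_k$ as in (A.5),
$$\|A^{k+1}f\|\le\sqrt2\,\|Kw_k\|\le\sqrt2\,\|w_k1_{[0,M]}\|+\sqrt2\,\varepsilon_M(1+p^{-1/2})\|f\| .$$
Let $k\to\infty$ and then $M\to\infty$.

*Proof of (II).* Let $\Pi_M$ be the orthogonal projection of $L^2(F)$ onto the mean-zero functions that vanish outside $[0,M]$. These projections increase with $M$, satisfy $\Pi_0=0$, and obey
$$\langle f,\Pi_Mf\rangle=\min_{a}E[\{f(Z)-a\}^2;Z\le M]\le L_M(f).$$
Let $\Pi_M^{(2)}$ be the corresponding projection of $L^2(F\otimes F)$ for the square $[0,M]^2$.

Choose $\epsilon\in(0,1)$ and $m>s_0$ such that, for $s\ge m$, the probability in (A.6) is at least $\epsilon$ and $\phi(s)\ge(2/3)^{\epsilon/2}s$. For $M\ge m$,
$$\Pr\{\max(Z,Z')\le M\mid S=s\}\ge(1-\epsilon)1(s\le M)+\epsilon\,1(s\le3M/2).$$
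Multiply by $\{f(\phi(s))-a\}^2$, integrate, and minimize over $a$. This gives
$$V^*\Pi_M^{(2)}V\ge(1-\epsilon)\Pi_{\phi(M)}+\epsilon\,\Pi_{\phi(3M/2)},\qquad M\ge m. \tag{A.7}$$

Define a Markov chain with $M_0=m$ as follows. If $M_k\ge m$, then $M_{k+1}$ equals $\phi(3M_k/2)$ with probability $\epsilon$ and $\phi(M_k)$ otherwise. If $M_k<m$, then $M_{k+1}=0$. By Lemma A.3, $I-T\ge c\,\Pi_m$ for some $c\in(0,1]$. We claim that, with the same $c$,
$$I-T\ge c\,E\,\Pi_{M_k}\qquad\text{for all }k. \tag{A.8}$$

Suppose that (A.8) holds for $k$, and put $T_k=I-cE\Pi_{M_k}$. Then $0\le T\le T_k$, so $T\otimes T\le T_k\otimes T_k$. Since $M_k$ takes finitely many values, $L^2(F)$ splits into orthogonal subspaces on each of which $\Pi_{M_k}$ acts as a scalar $\pi\in\{0,1\}$ that is nondecreasing in $M_k$. On the tensor product of two such subspaces, $I-T_k\otimes T_k$ acts as
$$1-(1-cE\pi)(1-cE\pi')\ge c\max(E\pi,E\pi')=c\,E\max(\pi,\pi').$$
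The equality holds because one of $\pi,\pi'$ dominates the other. Therefore
$$I-T\otimes T\ge c\,E\{I-(I-\Pi_{M_k})\otimes(I-\Pi_{M_k})\}\ge c\,E\,\Pi^{(2)}_{M_k}.$$
For the last step, note that $(I-\Pi_M)\otimes(I-\Pi_M)$ is the conditional expectation obtained by collapsing $[0,M]$ to a point in each coordinate. It annihilates the range of $\Pi_M^{(2)}$. Now (A.3) and (A.7) give (A.8) for $k+1$.

While $M_k\ge m$, the process $\log M_k$ dominates a random walk with positive drift $(\epsilon/2)\log(3/2)$. With some probability $\alpha>0$, that walk never falls below its starting point and tends to infinity. Since $\langle f,\Pi_Mf\rangle\to\|f\|^2$ for $f\in H$, Fatou's lemma in (A.8) gives $\mathcal D(f)\ge c\alpha\|f\|^2$. ∎

### A.5. Proof of Theorem 2.2(b)

*Tail facts.* The facts in this paragraph need only Assumption 2.2 and are used again in Section A.6. Let $r=-\log(1-G)$, so that $g=he^{-r}$. The function $h$ is regularly varying with index $\tau-1$ and eventually decreases to zero. Karamata's theorem gives $yh(y)/r(y)\to\tau$ (Bingham, Goldie, and Teugels 1987, Theorem 1.5.11). Fix $\beta\in(\tau,1)$. Then
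$$r(y+y')-r(y)\le\beta r(y')+O(1),\qquad 0\le y'\le y. \tag{A.9}$$
Indeed, the left side is at most $y'h(y')$ for large $y'$, and it is bounded for bounded $y'$. It follows that
$$g(y)\lesssim e^{\beta r(y')}g(x)\qquad\text{if }\ \max(y',s_0/2)\le y\le x\le y+y'. \tag{A.10}$$
Since $\int ge^{\beta r}<\infty$ and $(g*g)(s)=2\int_0^{s/2}g(s-y')g(y')\,dy'$, the density of $S$ is $\lesssim g$ on $[s_0,\infty)$. If $\tau>0$, then $r(y)=y^{\tau+o(1)}$, so $e^{-(1-\beta)r}$ decays faster than every power.

Now assume that $\int_1^\infty h^3=\infty$, which forces $\tau\ge2/3$. The first inequality below is a weighted Hardy inequality, proved by the usual method (Muckenhoupt 1972).

**Lemma A.4.** For $f\in H$, we have $\int\psi^2h^2g\lesssim\mathcal E(f)$ and $\|Qf\|^2\lesssim\mathcal E(f)$.

*Proof.* For $z\in[s_0/4,s_0/2]$, put $\Delta_z(t)=\psi(t+z)-\psi(t)$ and $I_z=\int\Delta_z^2g$. Then $\int_{s_0/4}^{s_0/2}I_z\,dz\lesssim\mathcal E(f)$.

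On $[s_0/2,\infty)$, the functions $h$ and $e^{-r}$ change by bounded factors over intervals of length $s_0$, and $h(x)\lesssim h(t)$ for $x\ge t$. Sums with step $z$ can therefore be compared with integrals, uniformly in $z$.

For $x>s_0$ we have $\psi(x)=\sum_i\Delta_z(t_i)$, where $t_i=x-iz$ and the sum is over $i\ge1$ with $t_i>s_0/2$. Since $\sum_ih(t_i)e^{r(t_i)/2}\lesssim e^{r(x)/2}$, the Cauchy–Schwarz inequality gives
$$\psi(x)^2\lesssim e^{r(x)/2}\sum_i\Delta_z(t_i)^2\,\frac{e^{-r(t_i)/2}}{h(t_i)} .$$
Multiply by $h(x)^2g(x)$, integrate, and substitute $t=t_i$ in each term:
$$\int\psi^2h^2g\lesssim\int_{s_0/2}^\infty\Delta_z(t)^2\,\frac{e^{-r(t)/2}}{h(t)}\sum_{i\ge1}h(t+iz)^3e^{-r(t+iz)/2}\,dt .$$
The inner sum is $\lesssim h(t)^2e^{-r(t)/2}$, so the right side is $\lesssim I_z$. Averaging over $z$ proves the first inequality.

For the second, recall that $Qf$ is the projection of $Vf$ onto $H\otimes H$, and that this projection annihilates functions of one variable. By symmetry,
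$$\|Qf\|^2\le E\{\psi(S)-\psi(Z)-\psi(Z')\}^2\le4E[\{\psi(S)-\psi(Z)\}^2;Z'\le Z]+4E[\psi(Z')^2;Z'\le Z].$$
The last expectation is at most $\int\psi^2e^{-r}g\lesssim\int\psi^2h^2g\lesssim\mathcal E(f)$. In the other expectation on the right, the event $Z'\le s_0$ contributes at most $\mathcal E(f)$.

For $y'>s_0$, put $n=\lceil2y'/s_0\rceil$ and $z=y'/n\in[s_0/4,s_0/2]$. Splitting the increment into $n$ steps and using (A.10), we get
$$\int_{y'}^\infty\{\psi(y+y')-\psi(y)\}^2g(y)\,dy\le n\sum_{i=0}^{n-1}\int_{y'}^\infty\Delta_z(y+iz)^2g(y)\,dy\lesssim n^2e^{\beta r(y')}I_z .$$
Integrate against $g(y')\,dy'$, using $dy'=n\,dz$ on each interval where $n$ is constant. Since $ge^{\beta r}$ decays faster than every power, the sum over $n$ converges. The result is $\lesssim\int_{s_0/4}^{s_0/2}I_z\,dz\lesssim\mathcal E(f)$. ∎

*Proof of (I).* Bounded functions are dense in $H$ and $A$ is a contraction, so we may assume that $|f|\le1$. Put $f_k=A^kf$ and $\psi_k=\psi_{f_k}$. Then $\psi_k^2\le4\cdot2^k$. Define $x_k$ by $r(x_k)=k\log4$. Splitting the integral at $x_k$, we have for large $k$
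$$\|f_k\|^2\le E\psi_k(S)^2\lesssim\int\psi_k^2g\lesssim h(x_k)^{-2}\int\psi_k^2h^2g+2^{-k}.$$
Lemmas A.4 and A.2(b) give $h(x_k)^2\|f_k\|^2\lesssim\|Qf_k\|^2+2^{-k}$, which is summable by (A.1). On the other hand, $\int_{x_k}^{x_{k+1}}h^3\le h(x_k)^2\log4$ for large $k$, so $\sum_{k\ge1}h(x_k)^2=\infty$. The nonincreasing sequence $\|f_k\|$ must therefore tend to zero.

*Proof of (II).* The operator $T\otimes T$ respects the Hoeffding decomposition. Thus (A.3) reads
$$\mathcal D(f)\ge\mathcal D(Af)+\langle Qf,(I-T\otimes T)Qf\rangle .$$
Apply, in turn, Lemma A.4, Lemma A.2(b), Lemma A.3, and (A.4):
$$\|Qf\|^2\lesssim\mathcal E(f)\lesssim E\,L_{s_0}\{Qf(Z,\cdot)\}\lesssim E\,\mathcal D\{Qf(Z,\cdot)\}\le\langle Qf,(I-T\otimes T)Qf\rangle .$$
So $\mathcal D(f)\ge\mathcal D(Af)+c\|Qf\|^2$ for some $c>0$. Iterating and using (A.1) and (I), we obtain $\mathcal D(f)\ge c\sum_k\|QA^kf\|^2=c\|f\|^2$. ∎

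### A.6. Proof of Theorem 2.3

In the next two lemmas, $F$ satisfies Assumption 2.2 and $\int_1^\infty h^3<\infty$. Write $\bar F^*=1-F^*$. The first lemma rests on a second-order expansion of a convolution tail, of the kind studied by Omey and Willekens (1986). We derive the form needed here.

**Lemma A.5.** For each $\theta\ge1$ there is a nonincreasing function $\varepsilon\ge0$, defined for large $x$, such that $\int^\infty\varepsilon h<\infty$ and
$$E\{\bar F^*(x+Z)^\theta\}\le\{2\bar F(x)\}^\theta e^{\varepsilon(x)} .$$

*Proof.* Put $D=r(s)-r(s-Z)$ on $\{Z\le s/2\}$. Splitting according to whether one summand is at most $s/2$ gives
$$J(s):=\frac{\bar F^*(s)}{2\bar F(s)}=E(e^D;Z\le s/2)+\frac{\bar F(s/2)^2}{2\bar F(s)} .$$
By (A.9), $e^D\lesssim e^{\beta r(Z)}$, and the last term is $\lesssim e^{-(1-\beta)r(s/2)}$.

Suppose that $\tau=0$. Then $h(s)=s^{-1+o(1)}$, and $r(s)\ge a\log s$ for some $a>0$ and all large $s$. On $\{Z\le\sqrt s\}$ we have $D\le s^{-1/3}$ for large $s$. The rest of the expectation is $\lesssim e^{-(1-\beta)r(\sqrt s)}$. Hence $J(s)\le1+O(s^{-b})$ for some $b>0$. Since $\bar F^*(x+Z)\le\bar F^*(x)$, we may take $\varepsilon(x)$ to be a multiple of $x^{-b}$.

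Suppose that $\tau>0$. Then $E\{Z^2e^{\beta r(Z)}\}<\infty$, and $|h'|\lesssim h^2$ at infinity. Let $\mu=EZ$. On $\{Z\le s/2\}$ we have
$$0\le D\lesssim Zh(s),\qquad D\le Zh(s)+O\{Z^2h(s)^2\}.$$
The inequality $e^D\le1+D+D^2e^D$ now gives $J(s)\le1+\mu h(s)+O\{h(s)^2\}$. As $h$ is eventually decreasing,
$$J(x+Z)^\theta\le\exp[\theta\mu h(x)+O\{h(x)^2\}],$$
uniformly in $Z$.

The variable $D'=r(x+Z)-r(x)\ge0$ satisfies $Zh(x)-O\{Z^2h(x)^2\}\le D'\le Zh(x)$. Using $e^{-t}\le1-t+t^2/2$ for $t\ge0$, we get
$$Ee^{-\theta D'}\le\exp[-\theta\mu h(x)+O\{h(x)^2\}].$$
Finally, $\bar F^*(x+Z)=2\bar F(x)J(x+Z)e^{-D'}$. The first-order terms cancel, so we may take $\varepsilon$ to be a multiple of $h^2$. ∎

For $0<u<1-p$, define $\xi_u\in H$ by $\xi_u(y)=1\{\bar F(y)\le u\}-u$.

**Lemma A.6.** As $u\downarrow0$,
$$\sup_{k\ge0}\|A^k\xi_u-2^{k/2}\xi_{u2^{-k}}\|^2=o(u),\qquad \sum_{k\ge0}\|QA^k\xi_u\|^2=o(u).$$

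*Proof.* Fix $k$ and $\theta$. For $0\le i\le k$, put $u_i=u2^{i-k}$ and define $q_i$ by $\bar F(q_i)=u_i$. Let $X_0$ have law $F$ conditioned on $\bar F(X_0)\le u_0$. Let $X_{i+1}=\phi(X_i+Z_{i+1})$, where the $Z_i$ are iid with law $F$ and independent of $X_0$. This chain has transition operator $K$, and $\bar F(X_{i+1})\le\bar F^*(X_i+Z_{i+1})$.

For small $u$, Lemma A.5 shows that
$$\{\bar F(X_i)/u_i\}^\theta\exp\Big\{-\sum_{l<i}\varepsilon(q_l)\Big\},\qquad 0\le i\le k,$$
is a supermartingale when stopped at the first $i$ with $\bar F(X_i)>u_i$. Its initial mean is $1/(\theta+1)$, because $\bar F(X_0)/u_0$ is uniform. Since $\int_{q_{l+1}}^{q_l}h=\log2$,
$$\sum_{l<k}\varepsilon(q_l)\le\frac1{\log2}\int_{F^{-1}(1-u)}^\infty\varepsilon h ,$$
which tends to zero with $u$, uniformly in $k$. Put $\eta(u)=u+\sup_k\Pr\{\bar F(X_k)>u\}$. Optional stopping gives $\limsup_{u\downarrow0}\eta(u)\le1/(\theta+1)$. As $\theta$ is arbitrary, $\eta(u)\to0$.

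Both $A^k\xi_u$ and $2^{k/2}\xi_{u_0}$ have squared norm at most $u$. Their inner product is
$$2^kE\{K^k\xi_u(Z);\bar F(Z)\le u_0\}=u\,E\xi_u(X_k)\ge u\{1-\eta(u)\}.$$
Their squared distance is therefore at most $2u\eta(u)$. Also $\|A^k\xi_u\|\ge\sqrt u\{1-\eta(u)\}$, so (A.1) bounds the sum by $2u\eta(u)$ for small $u$. ∎

We can now construct the invariant copula. Let $\mathcal P$ be the set of laws with margins $F_1,F_2$. It is convex and compact in the topology of weak convergence, and $\Psi:\mathcal P\to\mathcal P$ is continuous. For fixed $f_j\in H_j$, the map $P\mapsto B_P(f_1,f_2)$ is affine. It is also continuous, since approximating $f_j$ in $L^2(F_j)$ by bounded continuous functions approximates this map uniformly on $\mathcal P$.

Let $P_0\in\mathcal P$ have copula $C_0$, with upper tail dependence function $\Lambda$. For $0<u<1-p_1$ and $0<v<1-p_2$, define
$$b_k(P;u,v)=B_P(A_1^k\xi_{1,u},A_2^k\xi_{2,v}),\qquad e_k(u,v)=\|Q_1A_1^k\xi_{1,u}\|\,\|Q_2A_2^k\xi_{2,v}\|,$$
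$$\omega(u,v)=\sup_k|b_k(P_0;u,v)-\Lambda(u,v)| .$$
Let $\mathcal K$ consist of all $P\in\mathcal P$ such that
$$|b_k(P;u,v)-\Lambda(u,v)|\le\omega(u,v)+\sum_{i\ge k}e_i(u,v)\qquad\text{for all }k,u,v. \tag{A.11}$$
This set is closed and convex, and it contains $P_0$. By (A.2),
$$|b_k(\Psi P;u,v)-b_{k+1}(P;u,v)|\le e_k(u,v),$$
so $\Psi$ maps $\mathcal K$ into itself.

The Schauder–Tychonoff theorem states that a continuous self-map of a nonempty compact convex subset of a Hausdorff locally convex space has a fixed point. Hence $\Psi P=P$ for some $P\in\mathcal K$. By Lemma 2.1, this $P$ has an invariant copula $C$.

It remains to identify the tail of $C$. Fix $x,y>0$, put $(u,v)=(tx,ty)$, and let $t\downarrow0$. Lemma A.6 gives $\sum_ie_i(u,v)=o(t)$. It also gives, uniformly in $k$,
$$b_k(P_0;u,v)=2^k\{\bar C_0(u2^{-k},v2^{-k})-uv4^{-k}\}+o(t)=t\Lambda(x,y)+o(t).$$
Since $\Lambda(u,v)=t\Lambda(x,y)$, we obtain $\omega(u,v)=o(t)$. Finally, $b_0(P;u,v)=\bar C(u,v)-uv$. Taking $k=0$ in (A.11) yields $\bar C(tx,ty)=t\Lambda(x,y)+o(t)$. ∎
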